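# AuditVision: Perspective-Aware Model Selection Without Separation, Diversity, or a Known Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai et al. treat visual model selection for $N$ cameras as a cascading bandit with generalized linear payoffs, in which the cameras form an unknown number $g$ of groups. They bound the regret by $O(\kappa d\sqrt{gKT}\ln T)$, where $d$ is the dimension, $K$ the list length, $T$ the horizon and $\kappa$ the slope ratio of the link. Their theorem needs separated, fixed groups, uniform arrivals and diverse features. We remove these assumptions and still do not require $g$. For any obliviously chosen sequence in which cameras change group $S$ times, our algorithm *AuditVision* has regret

$$\tilde O\Big(\kappa d\sqrt{gT}+\kappa\sqrt{d(N+S)T}+\kappa\sqrt K\,d^{5/2}(N+S)\Big)$$

without knowing $g$, $N$ or $S$. The leading terms have no polynomial dependence on $K$. The bound follows from an oracle inequality for an arbitrary prior on camera weights, which also covers cameras with no exact group structure. The guarantee is statistical: the algorithm does not run in polynomial time.

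## 1 Introduction

A video analytics system can try several visual models on a frame and stop at the first one that is accurate enough. The best list depends on the camera's perspective, so cameras with similar perspectives can learn together. AxiomVision [1] does this by deleting edges from a camera graph and pooling data within its components. Theorem 1 of [1] states

$$\mathrm{Reg}(T)\le O\big(\kappa d\sqrt{gKT}\,\ln T\big),\qquad \kappa=L/m_\mu, \tag{1}$$

where $L$ and $m_\mu$ bound the slope of the link from above and below.

The **first obstacle** to a stronger theorem is that the groups may be impossible to recover. The proof of (1) sets aside at least order $Nd/(\gamma^2\lambda)$ rounds for recovering them. Here $\gamma$ is the distance between groups and $\lambda$ is the smallest eigenvalue of the features' second moment. That period can exceed the horizon. It also does not help with a camera that rarely reports or is later turned.

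The **second obstacle** appears once recovery is abandoned. The right amount of exploration depends on $g$, and recovery was what revealed $g$. Choosing it from data is a bandit model selection problem. For general nested classes, no learner can match the rate of one that knows the right class [11].

The **third obstacle** is the factor $\sqrt K$. Removing it requires variance-sensitive estimates, although rare successes in a long list make normalized residuals heavy-tailed.

Our contributions are as follows.

**C1, Adaptation to the Number of Groups.** Theorem 1 has the rate $\sqrt g$ for all $g$ at once, with no separation, diversity or arrival assumption. Each camera and each unannounced change of group counts as $1/d$ of a group in the leading terms.

**C2, An Oracle Inequality.** Theorem 2 bounds the regret by the best trade-off between description length and approximation error under any prior. For logistic links, one algorithm competes with every approximate grouping.

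**C3, Removal of the List Length.** Both theorems hold under cascade feedback with no $\sqrt K$ in the leading terms. The dependence on $\kappa$ stays linear.

## 2 Background and Motivation

### 2.1 Related Work

Online clustering of bandits began with Gentile et al. [2]. Li and Zhang [3] obtained a bound of the form (1) for cascade feedback. Li et al. [4] weakened the diversity condition, but kept separation, uniform arrivals, and stochastic or smoothed features. Li, Wu and Wang [5] allow changes of group under separation, diversity and detectability assumptions.

For a fixed set of unrelated arms and random arrivals, separation was removed in [6]. Lu and Zhang [7] reached the optimal rate there. Their rate is sharper than ours in that special case, but their learner is given the number of groups. Leading terms free of $K$ are known for cascades with a single parameter vector [8, 9, 10]. We know of no earlier result with the adaptivity of Theorem 1, even for a linear link with $K=1$ and $S=0$.

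The closest method is that of Foster, Krishnamurthy and Luo [12]. They select among nested linear models with a quadratic statistic in the style of Kong and Valiant [13], assuming stochastic, well-conditioned features. We use such a statistic on arbitrary features and censored outcomes. Random exploration on blocks of many lengths comes from non-stationary bandits [14, 15]; see [16] for recent work on unknown numbers of switches.

We also use the following known tools:

- exploration at rates inverse to the predicted gap [17];
- tempered posteriors [18] and priors that reuse past states [19];
- determinant-maximizing spanners [20] and outlier removal [21];
- a bounded test statistic [22] and an approximate Hellinger chain rule in the spirit of [23].

The versions we need are proved below.

### 2.2 Motivating Calculation

This subsection is informal and is not used in the proofs. A Bayesian predictor has total squared error about $gd+N$ without knowing $g$. A learner that explores as if there were $G$ groups then has regret about $d\sqrt{GT}+(gd+N)\sqrt{T/G}$. It should raise $G$ when the predictor's error exceeds $Gd$.

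Measuring that error by refitting every camera would have uncertainty $dN$, which is too large. However, the squared length of a $dN$-dimensional mean can be estimated with uncertainty $\sqrt{dN}\le d+N$. So the learner can afford to measure how wrong it is, even when it cannot locate the error.

## 3 Model and Problem Formulation

### 3.1 System Model

**Cameras and Models.** As in [1], tasks do not interact, so we consider one task with $T\ge2$ rounds. Round $t$ presents a camera $n_t$ and a finite collection $\mathcal X_t$ of at least $K$ models. Each model has a feature vector in the unit ball of $\mathbb R^d$. The camera has an unknown perspective weight $\theta_t$ in the same ball.

**Payoff Feedback.** A model $x$ succeeds with probability $f_t(x)=\mu(x^\top\theta_t)$, independently of everything else. The known link $\mu:[-1,1]\to[0,1]$ has all difference quotients in $[m_\mu,L]$, with $m_\mu>0$. In particular $m_\mu\le1/2$ and $L\le\kappa/2$.

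**Combinatorial Selection.** The learner plays an ordered list $A=(x_1,\dots,x_K)$ of distinct models. It observes the position $y\in[K+1]$ of the first success, where $K+1$ means that all fail. Write $P_{\theta,A}$ for the law of $y$ under weight $\theta$. The expected payoff is
$$R_t(A)=1-\prod_{x\in A}(1-f_t(x)).$$

**Groups.** Let $g$ be the number of distinct vectors among $\theta_1,\dots,\theta_T$, and let $N$ be the number of cameras that appear. Let $S$ count the visits at which a camera's weight differs from its weight at its previous visit. Put $M=N+S$. The rounds split into $M$ *stretches*, each consisting of consecutive visits of one camera with one weight.

### 3.2 Problem Formulation

The sequence $(n_t,\mathcal X_t,\theta_t)_{t\le T}$ is arbitrary but fixed before play. Random sequences drawn independently of the play are covered by conditioning. The goal is to minimize
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_A R_t(A)-R_t(A_t)\Big).$$

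Set $\Lambda=\ln(3\kappa KT^2)$ and $\beta=256d\Lambda$. The symbols $c$ and $\lesssim$ involve only absolute constants, and $\tilde O$ also hides powers of $\Lambda$. Fix a $1/(\kappa KT^2)$-net $\Theta$ inside the unit ball, with $|\Theta|\le e^{d\Lambda}$.

## 4 Continual Learning of *AuditVision*

### 4.1 Algorithm Design

The algorithm separates the rounds that train its predictor from the rounds that audit it. The terms in the box are defined after it.

> **Algorithm 1 (AuditVision).** Input: $T,K,\mu$ and a prior $\pi$.
>
> Run epochs with guesses $G=1,2,4,\dots$. At the start of an epoch, discard all outcomes, blocks and counters. Set $\Delta_0=\kappa d\sqrt{G/T}$ and $p_j=\min\{1/2,\Delta_0/\Delta_j\}$. In each round:
>
> 1. Compute the prediction $\hat f_t$ and the greedy list $\hat A_t$.
> 2. Draw a type $j\in\mathcal J$ uniformly. If it is available, draw a probe list of that type.
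> 3. Declare the round *training* or *audit* by an independent fair coin.
> 4. If there is a probe list, a training round plays it with probability $p_j$, and an audit round plays it if the round lies in a marked block. In all other cases, play $\hat A_t$.
> 5. After a training round, update the posterior. After an audit round, process the marked blocks that have just ended.
> 6. If any counter reaches $G$, raise an *alarm* and end the epoch.

**Prior on Perspectives.** The prior $\pi$ is a distribution on sequences $\vartheta\in\Theta^T$. The law of its first $t$ coordinates may depend on $n_1,\dots,n_t$.

The default is the following *group prior*. Draw $g'$ uniformly from $[T]$, and draw $g'$ centres independently and uniformly from $\Theta$. Each camera picks a uniform centre on its first visit. On each later visit, it picks again with probability $1/T$.

**Median Prediction.** The posterior $\pi_t(\vartheta)$ is proportional to
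$$\pi(\vartheta)\prod_s\sqrt{P_{\vartheta_s,A_s}(y_s)},$$
where $s$ ranges over the earlier training rounds of the epoch. If all these weights vanish, use $\pi$. Let $\hat u_t(x)$ be a median of $x^\top\vartheta_t$ under $\pi_t$, and put $\hat f_t(x)=\mu(\hat u_t(x))$.

Write $\hat P_{t,A}$ for the outcome law with success probabilities $\hat f_t$. The greedy list $\hat A_t$ holds the $K$ models with the largest predictions. Call those predictions $v_1\le\dots\le v_K$.

**Probing Alternative Models.** The set $\mathcal J$ of *types* consists of the pairs $j=(k,\eta)$ of integer powers of two with
$$1\le k\le\max\{1,K/(4\ln T)\},\qquad 1/(2KT)\le\eta\le1/k.$$
Put $\Delta_j=k\eta$, and note that $|\mathcal J|\lesssim\Lambda^2$.

The *candidates* of type $j$ are the models outside $\hat A_t$ with $\hat f_t(x)\ge v_k-2\eta$. The type is *available* if it has at least $k$ candidates and $\prod_l(1-v_l)\ge1/T$. Give each candidate the extended feature
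$$\phi=k\,m_\mu\,(x,\hat u_t(x))\in\mathbb R^{d+1}.$$

A *spanner* of a collection of candidates is a subset of size $2(d+1)$ that maximizes $\det\sum\phi\phi^\top$ on the span of the collection. A smaller collection is its own spanner. Extract $k$ spanners successively, without replacement, and let $W$ be their union. A *probe list* consists of $k$ models drawn uniformly without replacement from $W$, followed by the best $K-k$ models of $\hat A_t$.

**Marking Blocks.** A *$j$-audit* is an audit round whose drawn type is $j$ and is available. For each camera and each $j$, list its $j$-audits in order. For every power of two $\ell\le T$, cut this list into consecutive *blocks* of length $\ell$. Mark each block independently with probability $p_j$ when it begins.

**Flagging Large Errors.** For a complete marked block $b$, with probe lists $A_t$, set $Y_b=1$ if
$$\max_{\theta\in\Theta}\sum_{t\in b}\frac{P_{\theta,A_t}(y_t)-\hat P_{t,A_t}(y_t)}{P_{\theta,A_t}(y_t)+\hat P_{t,A_t}(y_t)}\ge\frac\beta4,$$
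and $Y_b=0$ otherwise. Throughout, $0/0=0$.

**Scoring Small Errors.** Let $\phi_{t,i}$ and $\hat f_{t,i}$ belong to the $i$-th model of the probe list. Start with $b^\circ=b$ and define
$$V=I+\frac1k\sum_{t\in b^\circ}\sum_{i\le k}\phi_{t,i}\phi_{t,i}^\top,\qquad z_{t,i}=V^{-1/2}\phi_{t,i}.$$
While some $t\in b^\circ$ and $i\le k$ have $\|z_{t,i}\|^2>1/(16\beta)$, delete the earliest such $t$ and recompute. Then put
$$\xi_t=\sum_{i\le\min(k,y_t)}\big(\mathbf 1\{y_t=i\}-\hat f_{t,i}\big)z_{t,i},\qquad U_b=\sum_{t\ne t'\in b^\circ}\xi_t^\top\xi_{t'},\qquad X_b=\frac{\operatorname{clip}(U_b)-1}{2\beta},$$
where clip truncates to $[-\beta,\beta]$.

For each pair $(j,\ell)$ there are two *counters*. They are the sums of $Y_b$ and of $X_b$ over the complete marked blocks of that type and length, across all cameras.

### 4.2 Performance Analysis

**Theorem 1 (Regret Upper Bound).** With the group prior, Algorithm 1 satisfies, on every sequence,
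$$\mathrm{Reg}(T)\le\tilde O\Big(\kappa d\sqrt{gT}+\kappa\sqrt{dMT}+\kappa\sqrt K\,d^{5/2}M\Big).$$

**Remark.** The algorithm is given none of $g,N,S$. The last term is at most the second once $T\ge Kd^4M$. If also $M\le gd$, the bound is $\tilde O(\kappa d\sqrt{gT})$. Up to logarithms, this is smaller than (1) by $\sqrt K$, under weaker assumptions. Section 5 discusses larger $M$.

Theorem 1 is a case of the next result. Let $\bar\theta_t$ be the point of $\Theta$ nearest to $\theta_t$, with ties broken by a fixed rule. Define
$$\mathcal C=\min_{\vartheta\in\Theta^T}\Big\{\ln\frac1{\pi(\vartheta)}+\sum_{t=1}^T\max_A\mathrm{KL}\big(P_{\bar\theta_t,A}\,\|\,P_{\vartheta_t,A}\big)\Big\}.$$

**Theorem 2 (Oracle Inequality).** For every prior and every sequence, Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le\tilde O\Big(\kappa\sqrt{d(\mathcal C+d+M)T}+\kappa\sqrt K\,d^{5/2}M\Big).$$

This does not conflict with [11], because the theorem uses the generalized linear structure and adapts only above the level $d+M$.

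**Corollary 3 (No Exact Groups).** Let $\mu(z)=1/(1+e^{-z-z_0})$ for any offset $z_0$. Define
$$\varepsilon_r^2=\min_{c_1,\dots,c_r}\frac1T\sum_t\min_i\|\theta_t-c_i\|^2.$$
With the group prior,
$$\mathrm{Reg}(T)\le\tilde O\Big(\min_{r\in[T]}\big\{d\sqrt{rT}+\varepsilon_r\sqrt d\,T\big\}+\sqrt{dMT}+\sqrt K\,d^{5/2}M\Big).$$

**Proof Sketch.** The predictor's total error on training rounds is $O(\mathcal C)$. Audit outcomes never reach the predictor, so we may treat its whole trajectory as fixed when analysing the audits. The counters grow no faster than its error divided by $\beta$. Alarms are therefore unlikely once $G$ is well above $1+\mathcal C/d$.

Conversely, if the greedy list often misses better models, the probes carry a large error. The flags detect this error when it is concentrated in a few blocks, and the scores detect it when it is spread over many. This bounds the regret before an alarm, even when $G$ is too small. Appendix A gives the full proof.

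## 5 Performance Evaluation

The evaluation is mathematical, and its proofs are in Appendix B.

### 5.1 Comparison with Lower Bounds

The next statement uses standard constructions [24, 25].

**Proposition 4.** Let $K=1$, $\mu(z)=(1+z)/2$, $d\ge2$, $2\le g\le N$ and $T\ge\max\{gd^2,dN\}$. Every learner, even one told $g$, has regret
$$\Omega\Big(d\sqrt{gT}+\sqrt{\min(g,d)\,NT}\Big)$$
on some sequence with at most $N$ cameras, at most $g$ groups and $S=0$.

So the leading terms of Theorem 1 cannot be improved in general, beyond logarithms, when $N\le gd$ or $g\ge d$. In the remaining regime, the camera term has a gap of $\sqrt{d/g}$. We do not claim optimality in $\kappa$, or for each separate $K$.

### 5.2 Comparison with AxiomVision

The proof of (1) first argues that edge deletion finds the true groups by some round $T_0$. Whenever such a routine is available, the term $\sqrt{dNT}$ can be removed.

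**Corollary 5.** Let $S=0$. Suppose a grouping routine runs alongside the learner and only ever splits groups. Suppose also that, with probability at least $1-1/T$, it outputs the true partition from round $T_0$ onward. Treat each output group as one camera, and restart Algorithm 1 after every split. Then
$$\mathrm{Reg}(T)\le T_0+\tilde O\big(\kappa d\sqrt{gT}+\kappa\sqrt K\,d^{5/2}g\big).$$

## 6 Conclusion

Sharing data among cameras requires neither recovering their groups nor knowing how many there are. It is enough to measure the predictor's error and set the exploration rate from that measurement. Three questions remain: whether the additive term can be removed, what the exact camera term is when $g<d$, and how much of the guarantee is possible in polynomial time.

# Appendix

## A Proof of Theorem 2

Replacing $\theta_t$ by $\bar\theta_t$ changes each success probability by at most $1/(2KT^2)$. By coupling, it changes the expected regret by at most one. It does not increase $M$. We therefore assume $\theta_t\in\Theta$. We also assume $\mathcal C\le T$, since otherwise the theorem is trivial.

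Fix an epoch with guess $G$ and condition on everything before it. Consider the run that ignores alarms and continues to round $T$. Let $\tau$ be its first alarm round, or $T$ if there is none. Sums over rounds refer to this run.

For two laws, put
$$h(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},\qquad H(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}.$$
Then $h\le2$ and $h\le4H$. Cauchy–Schwarz gives $\|P-Q\|_1\le\sqrt{2h}$, so the probabilities of any event differ by at most $\sqrt{h/2}$.

Write $h_t(A)=h(P_{\theta_t,A},\hat P_{t,A})$. For a $j$-audit, $h_t$ denotes this quantity for its probe list, whether or not that list is played. Let $\mathcal T_j$ be the set of $j$-audits. For a list with true success probabilities $f_i$, let $O_i=\prod_{l<i}(1-f_l)$.

### A.1 Prediction Error

**Lemma 1.** Each of the following is $O(\mathcal C)$:
$$\mathbb E\sum_{t\text{ training}}h_t(A_t),\qquad \mathbb E\sum_t h_t(\hat A_t),\qquad \sum_jp_j\,\mathbb E\sum_{t\in\mathcal T_j}h_t.$$

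*Proof. Step 1: a chain rule.* Let $P,P'$ be outcome laws with success probabilities $f_i,f_i'$. Define
$$\delta_i=1-\sqrt{f_if_i'}-\sqrt{(1-f_i)(1-f_i')},\qquad D_i=\sum_{l\le\min(i,K)}\delta_l,\qquad J=\mathbb E_{y\sim P}\min(1,D_y).$$
We claim that
$$J/10\le H(P,P')\le18J. \tag{2}$$

Put $H_i=\sum_{l<i}\sqrt{O_lO_l'}\,\delta_l$. Telescoping shows that $H_i$ is the distance $H$ between the two laws of $\min(y,i)$. Hence
$$H_i\le H=H_{K+1}\le H_i+\sqrt{O_iO_i'},\qquad \big(\sqrt{O_i}-\sqrt{O_i'}\big)^2\le2H_i.$$
Let $i_0$ be the first $i\le K$ with $\max(O_i,O_i')>4\min(O_i,O_i')$, or $K+1$ if there is none. If $i_0\le K$, then $\max(O_{i_0},O'_{i_0})\le8H_{i_0}$. Therefore
$$J\le\sum_{l<i_0}O_l\delta_l+O_{i_0}\mathbf 1\{i_0\le K\}\le2H+8H.$$

For the other direction, let $i$ be the smaller of $i_0$ and the first index with $D_i>1$. Then $H_i\le2\sum_{l<i}O_l\delta_l\le2J$. If $i=K+1$, we are done. If $i=i_0\le K$, then $\sqrt{O_iO_i'}\le8H_i\le16J$. If $i<i_0$, then $\sqrt{O_iO_i'}\le2O_i\le2J$. This proves (2).

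*Step 2: medians.* Fix a round and a list, and let $P$ be the true law. Use hats when $P'$ is the predicted law, and the argument $\vartheta$ when $P'=P_{\vartheta_t,A}$.

The quantity $\delta_i$ increases as $f_i'$ moves away from $f_i$ on either side. Since the prediction is a median, $\delta_i(\vartheta)\ge\hat\delta_i$ with posterior probability at least $1/2$. For each $y$,
$$\min(1,D_y(\vartheta))\ge\frac{\min(1,\hat D_y)}{\hat D_y}\sum_{i\le\min(y,K)}\hat\delta_i\,\mathbf 1\{\delta_i(\vartheta)\ge\hat\delta_i\}.$$
Thus $\hat J\le2\mathbb E_{\pi_t}J(\vartheta)$. By (2),
$$h_t(A)\lesssim\mathbb E_{\vartheta\sim\pi_t}H(P_{\theta_t,A},P_{\vartheta_t,A}). \tag{3}$$

*Step 3: the posterior.* Let
$$\mathcal Z_t=\sum_\vartheta\pi(\vartheta)\prod_{s<t,\ s\text{ training}}\sqrt{P_{\vartheta_s,A_s}(y_s)/P_{\theta_s,A_s}(y_s)}.$$
It starts at one. Keeping only the minimizer in the definition of $\mathcal C$ gives $\mathbb E\ln\mathcal Z_{T+1}\ge-\mathcal C$.

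In a training round, Jensen's inequality bounds the conditional mean of $\ln(\mathcal Z_{t+1}/\mathcal Z_t)$ by $-\mathbb E_{\pi_t}H(P_{\theta_t,A_t},P_{\vartheta_t,A_t})$. Summing and using (3) proves the first bound.

Each round is a training round playing $\hat A_t$ with conditional probability at least $1/4$. This gives the second bound. Given a probe list of type $j$, the round trains on it with probability $p_j/2$ and is a $j$-audit with probability $1/2$. This gives the third. ∎

### A.2 Regret of One Round

Write $e(x)=f_t(x)-\hat f_t(x)$. For a list with true law $P$ and predicted law $\hat P$, put $\nu_i=O_ie_i$. Then
$$\nu_i=P(i)-\hat P(i)-(O_i-\hat O_i)\hat f_i. \tag{4}$$

Call a round *$j$-bad*, for $j=(k,\eta)$, if $j$ is available and at least $k$ of its candidates have $e\ge\eta$. This is determined before the round's random draws.

**Lemma 2.** In every round,
$$\max_AR_t(A)-R_t(\hat A_t)\lesssim\frac1T+\Lambda\sqrt{h_t(\hat A_t)}+\Lambda\sum_j\Delta_j\mathbf 1\{t\text{ is $j$-bad}\}.$$
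Every probe list $A$ of type $j$ satisfies
$$R_t(\hat A_t)-R_t(A)\le2\Delta_j+\sqrt{h_t(\hat A_t)}+\sqrt{h_t(A)}.$$

*Proof.* A probe replaces $k$ predictions, lowering each by at most $2\eta$. The predicted payoff therefore falls by at most $2\Delta_j$. This proves the second claim.

If $\prod_l(1-v_l)<1/T$, the greedy regret is at most $1/T+\sqrt{h_t(\hat A_t)}$. Otherwise $\sum_lv_l\le\ln T$, and (4) gives $\sum_i|\nu_i|\lesssim\Lambda\sqrt{h_t(\hat A_t)}$ on the greedy list.

Let $A^*$ hold the $K$ best models. List $A^*\setminus\hat A_t$ as $o_1,o_2,\dots$ by decreasing $f_t$. List $\hat A_t\setminus A^*$ as $r_1,r_2,\dots$ by increasing $\hat f_t$. Then $\hat f_t(r_l)\ge v_l$ and $f_t(o_l)\ge f_t(r_l)$.

Replace $r_l$ by $o_l$ one at a time. The gain is $f_t(o_l)-f_t(r_l)$ times the probability that all other current models fail. That probability is at most the probability of reaching $r_l$ in $\hat A_t$. So the greedy regret is at most
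$$\sum_i|\nu_i|+\sum_l\big(f_t(o_l)-v_l\big)_+.$$

The positive terms of the last sum form an initial segment $l\le l^*$. Each is at most $e(o_l)$, because $\hat f_t(o_l)\le v_1$. Those with $e(o_l)\le1/(KT)$ contribute at most $1/T$.

Sort the others into dyadic bins $e(o_l)\in(\eta,2\eta]$. For a bin with $n\ge1$ members, take the largest $k\le n$ with $(k,\eta)\in\mathcal J$. Every member satisfies
$$\hat f_t(o_l)\ge f_t(o_{l^*})-2\eta>v_{l^*}-2\eta\ge v_k-2\eta.$$
So the round is $(k,\eta)$-bad. Also $2k>\min\{n,1/\eta,K/(4\ln T)\}$ and $n\le K$, which give $\min(1,2\eta n)\lesssim\Lambda k\eta$. Since regret is at most one, summing over the bins finishes the proof. ∎

For a probe list of type $j=(k,\eta)$, define
$$w=(\theta_t,-1),\qquad a_i=\phi_i^\top w,\qquad \omega=\Delta_j^2/\kappa^2\le1,\qquad \sigma_t=\frac1k\sum_{i\le k}\min(a_i^2,\omega).$$
The slope bounds show that $a_i$ and $e_i$ have the same sign, with
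$$|a_i|\le k|e_i|\le\kappa|a_i|. \tag{5}$$
Call the probe *censored* if $O_k<1/2$.

**Lemma 3.** Let $h$ be the error $h_t(A)$ of a probe list $A$.

(a) For $i\le k$, we have $\hat f_i\le1/k$ and $P(i)\le|\nu_i|+1/k$. Moreover,
$$\sum_{i\le k}\frac{\nu_i^2}{P(i)+1/k}\le3h,\qquad\sum_{i\le k}\min(k\nu_i^2,|\nu_i|)\le9h.$$

(b) A censored probe has $h\ge1/8$. Every probe has $\sigma_t\le36h$.

(c) In a $j$-bad round, the mean of $\sigma_t$ over the draw of the probe is at least $\omega/(4d)$.

*Proof.* (a) Availability gives $v_1\le(\ln T)/K$. So every candidate has $\hat f\le1/(4k)$ when $k\ge2$, and $\hat f\le1/k$ in all cases. Next, $P(i)=\nu_i+O_i\hat f_i$. By (4),
$$\nu_i^2\le2(P(i)-\hat P(i))^2+h/k^2.$$
Since $\hat P(i)\le1/k$, the first sum is at most $2h+h$. The second bound follows from $\min(k\nu^2,|\nu|)\le3\nu^2/(|\nu|+2/k)$.

(b) We have $\hat O_k\ge3/4$. A censored probe therefore has $\sqrt{h/2}\ge1/4$, and then $\sigma_t\le1\le8h$. Otherwise (5) gives $|\nu_i|\ge|a_i|/(2k)$, so (a) yields
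$$9h\ge\frac1{4k}\sum_{i\le k}\min(a_i^2,1)\ge\sigma_t/4.$$

(c) Consider a spanner that leaves out some $\phi$, and let $\Sigma$ be its matrix $\sum uu^\top$ on the span. The numbers $u^\top\Sigma^{-1}u$ sum to at most $d+1$, so one of them is at most $1/2$. Exchanging that member for $\phi$ multiplies the determinant by at least $(1+\phi^\top\Sigma^{-1}\phi)/2$. Maximality forces $\phi^\top\Sigma^{-1}\phi\le1$, and hence $(\phi^\top w)^2\le\sum_u(u^\top w)^2$.

By (5), a $j$-bad round has $k$ candidates with $a^2\ge\omega$. Either they all lie in $W$, or one of them is left out of all $k$ spanners. In both cases $\sum_W\min(a^2,\omega)\ge k\omega$. Finally, $|W|\le2k(d+1)\le4kd$. ∎

### A.3 Statistics of One Block

Let $\mathcal S$ record all types, probe lists and training/audit coins, together with the lists and outcomes of the training rounds. It determines all predictions and blocks. Attach to every $j$-audit an outcome of its probe list, whether or not it is played. Then $X_b$ and $Y_b$ are defined for every complete block.

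*Given $\mathcal S$, these outcomes and the marks are independent, with their original laws.* This holds because the sequence is fixed in advance and audits do not affect training. In this subsection, all expectations are conditional on $\mathcal S$.

For a complete block, put
$$h_b=\sum_{t\in b}h_t,\qquad \rho_b=h_b/\beta,\qquad \bar\xi_t=\mathbb E\xi_t=\sum_{i\le k}\nu_{t,i}z_{t,i},\qquad \bar\xi=\sum_{t\in b^\circ}\bar\xi_t,\qquad s_b=\|\bar\xi\|^2.$$
The block is *heavy* if $h_b>\beta$ and *light* otherwise. It is *pure* if $\theta_t$ is constant on it.

**Lemma 4 (Flags).** Every block has $\mathbb EY_b\le64\rho_b+1/T$. A pure heavy block has $\mathbb EY_b\ge1/2$.

*Proof.* Fix a round and a law $Q$. Put $\psi=(Q-\hat P)/(Q+\hat P)$ and $\delta=h(Q,\hat P)$. Direct calculation gives
$$\mathbb E_Q\psi=\delta/2,\qquad \mathbb E_{\hat P}\psi=-\delta/2,\qquad \mathbb E_Q\psi^2+\mathbb E_{\hat P}\psi^2=\delta.$$
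On a pure heavy block, the statistic at the true weight has mean $h_b/2$ and variance at most $h_b$. By Chebyshev's inequality, it falls below $\beta/4$ with probability at most $16/h_b\le1/2$.

For the first claim, let $P$ be the true law and put $r=(P-\hat P)^2/(P+\hat P)$ pointwise. If $P>3\hat P$, then $|P-\hat P|\le2r$. Otherwise $|P-\hat P|\le2\sqrt{r\hat P}$. In both cases,
$$|P-\hat P|\,|\psi|/3\le2r+\hat P\psi^2/16.$$
Now $|e^{\psi/4}-1|\le|\psi|/3$ and $e^{\psi/4}-1\le\psi/4+\psi^2/16$. Therefore
$$\mathbb E_Pe^{\psi/4}\le1-\frac\delta8+\frac\delta{16}+2h_t+\frac\delta{16}\le e^{2h_t}.$$
A union bound gives $\mathbb EY_b\le\exp(d\Lambda+2h_b-\beta/16)$. This is at most $1/T$ if $\rho_b\le1/64$. For larger $\rho_b$ the claim is trivial. ∎

**Lemma 5 (Scores).** Every block, pure or not, satisfies
$$\mathbb Ee^{X_b}\le1+c\rho_b,\qquad \mathbb Ee^{-X_b}\le1-\frac{\min(s_b,\beta)}{8\beta}+\frac{c(1+\rho_b)}\beta.$$

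*Proof.* We drop the subscript from $\rho_b,s_b,U_b,X_b$.

*Step 1: moments.* Let
$$\Gamma=\sum_{t\in b^\circ}\sum_{i\le k}\big(P_t(i)+1/k\big)z_{t,i}z_{t,i}^\top.$$
Separating the success term in $\xi_t$ from the prediction terms, and using $\hat f_{t,i}\le1/k$, gives $\sum_t\mathbb E\xi_t\xi_t^\top\preceq2\Gamma$.

By Lemma 3(a),
$$P_t(i)+1/k\le3/k+|\nu_{t,i}|\mathbf 1\{|\nu_{t,i}|>1/k\},$$
and the last terms sum to at most $9h_b$. Also $\frac1k\sum zz^\top\preceq I$ and $\|z\|^2\le1/(16\beta)$. So $\Gamma\preceq3I+E$ for some $E\succeq0$ with $\operatorname{tr}E\le\rho$. Hence
$$\|\Gamma\|\le3+\rho,\qquad\|\Gamma\|_F^2\le18(d+1)+2\rho^2.$$

Cauchy–Schwarz with weights $P_t(i)+1/k$, together with Lemma 3(a), gives
$$s\le3h_b\|\Gamma\|,\qquad \sum_t\|\bar\xi_t\|^2\le\frac1{16\beta}\sum_t\Big(\sum_{i\le k}|\nu_{t,i}|\Big)^2\le\frac{6h_b}{16\beta}\le\rho.$$
Thus $\mathbb EU=s-\sum_t\|\bar\xi_t\|^2$ lies in $[s-\rho,s]$.

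With $\tilde\xi_t=\xi_t-\bar\xi_t$, we have
$$Z:=U-\mathbb EU=2\sum_t(\bar\xi-\bar\xi_t)^\top\tilde\xi_t+\sum_{t\ne t'}\tilde\xi_t^\top\tilde\xi_{t'}.$$
The two parts are uncorrelated. Their variances are at most $16\|\Gamma\|(s+\rho)$ and $8\|\Gamma\|_F^2$. Therefore
$$\mathbb EZ^2\le288d+16(3+\rho)(s+\rho)+16\rho^2. \tag{6}$$

*Step 2: the first inequality.* Since $|X|\le1$, we may assume $\rho\le1$. Then $s\le12h_b$, and (6) gives $\mathbb EU^2\le288d+c\beta h_b$. We use $e^X\le1+X+X^2$ and $\operatorname{clip}(U)\le U+U^2/\beta$ to get
$$\mathbb Ee^X\le1+\frac1{2\beta}\Big(\mathbb EU+\frac{2\mathbb EU^2+1}\beta-1\Big)\le1+c\rho.$$
The last step uses $\beta\ge577d$.

*Step 3: the second inequality.* We may assume $\rho\le\beta$, since otherwise it is trivial. Then (6) gives $\mathbb EZ^2\lesssim(1+\rho)(s+\beta)$.

The function $\chi(u)=\exp(-\operatorname{clip}(u)/(2\beta))$ is nonincreasing, at most $2$, and $1/\beta$-Lipschitz. Hence
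$$e^{-X}\le\chi(s+Z)+(2+\rho)/\beta.$$
Put $s'=\min(s,\beta)/2$. If $s\le2\beta$, we use
$$\chi(s+Z)\le\chi(s'+Z)\le\chi(s')+\chi'(s')Z+4Z^2/\beta^2.$$
This follows from Taylor's theorem when $|Z|\le\beta/2$, and from the Lipschitz bound otherwise. If $s>2\beta$, then $\chi(s+Z)\le\chi(s')$ unless $Z<-s/2$, which has probability at most $4\mathbb EZ^2/s^2$.

In both cases, $\mathbb E\chi(s+Z)\le\chi(s')+c(1+\rho)/\beta$. Finally, $\chi(s')\le1-s'/(4\beta)$. ∎

**Lemma 6 (Signal).** A pure light block satisfies
$$\sum_{t\in b}\sigma_t\lesssim1+\min(s_b,\beta)+\sqrt{\omega K\beta^3}.$$

*Proof.* Each deletion multiplies $\det V$ by at most $1-1/(16\beta k)$. Throughout, $I\preceq V\preceq(1+TK^2)I$. So $O(K\beta^2)$ rounds are deleted. By $\sigma_t\le\omega$ and Lemma 3(b), these rounds contribute at most a constant times
$$\min(\omega K\beta^2,\beta)\le\sqrt{\omega K\beta^3}.$$

For the retained rounds, $w$ is constant by purity. Put
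$$q_t=\frac1k\sum_{i\le k}a_{t,i}^2,\qquad q=w^\top Vw=\|w\|^2+\sum_{t\in b^\circ}q_t.$$
The deletion rule gives $q_t\le q/(16\beta)$. At most $8\beta$ probes are censored, by Lemma 3(b). So the uncensored rounds have $\sum q_t\ge q/2-2$.

By (5), $\nu_{t,i}a_{t,i}\ge O_{t,i}a_{t,i}^2/k\ge0$. With $u=V^{1/2}w$, it follows that
$$u^\top\bar\xi=\sum_{t\in b^\circ}\sum_{i\le k}\nu_{t,i}a_{t,i}\ge q/4-1.$$
Expanding $\|\bar\xi-u/4\|^2\ge0$ gives $s_b\ge q/16-1/2$. Therefore $\sum_{t\in b^\circ}\sigma_t\le q\le16s_b+8$. The same sum is also at most $36\beta$. ∎

### A.4 Alarms

We use one consequence of Ville's inequality. If $\zeta_1,\zeta_2,\dots$ are independent and $\mathbb Ee^{\zeta_i}\le e^{c_i}$, then
$$\mathbb E\max_{n\ge0}\sum_{i\le n}(\zeta_i-c_i)\le1. \tag{7}$$
Indeed, the maximum exceeds $u$ with probability at most $e^{-u}$.

Let $I_b$ indicate that $b$ is marked. For fixed $(j,\ell)$, the blocks are disjoint and $\mathcal S$ fixes their order of completion. So, given $\mathcal S$, (7) applies to $\pm I_bX_b$ and to $-I_bY_b$. Marking changes a moment bound as follows:
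$$\mathbb Ee^{I_b\zeta}=1+p_j(\mathbb Ee^\zeta-1)\le\exp\big(p_j(\mathbb Ee^\zeta-1)\big).$$

**Lemma 7.** The epoch raises an alarm with probability at most $G^*/G$, where $G^*=c\Lambda^3(1+\mathcal C/d)$.

*Proof.* Fix $(j,\ell)$ and condition on $\mathcal S$. There are at most $T$ blocks. By Lemmas 4 and 5 and (7), the expected maximum of either counter is at most
$$1+cp_j\sum_{t\in\mathcal T_j}h_t/\beta.$$
Sum over the $O(\Lambda^3)$ counters, use Lemma 1, and apply Markov's inequality. ∎

The next lemma holds for every guess $G$, however small.

**Lemma 8.** For every type $j$,
$$\Delta_j\,\mathbb E\#\{t\le\tau:t\text{ is $j$-bad}\}\le\tilde O\Big(\kappa d\sqrt{GT}+\kappa\sqrt{dMT}+\kappa\sqrt K\,d^{5/2}M\Big).$$

*Proof.* Write $\Delta=\Delta_j$ and $p=p_j$. If $\Delta\le2\Delta_0$, the left side is at most $2\Delta_0T=2\kappa d\sqrt{GT}$. So assume $p=\Delta_0/\Delta$.

Both badness and the event $\{t\le\tau\}$ are determined before round $t$ draws its type and coin. The expected count is therefore $2|\mathcal J|$ times the expected number of $j$-bad $j$-audits up to $\tau$.

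*Step 1: pieces.* Within each stretch, the $j$-audits up to $\tau$ form an interval of that camera's list. Split this interval into maximal blocks, called *pieces*. Pieces are pure and complete by $\tau$, though not necessarily marked. There are at most $2M$ pieces of each length. Let $B^{(\ell)}$ count the $j$-bad rounds in pieces of length $\ell$. Then
$$B^{(\ell)}\le\min(T,2M\ell). \tag{8}$$

*Step 2: heavy pieces.* Every counter is at most $G+1$ at time $\tau$. For a pure heavy block, Lemma 4 gives $\mathbb E[e^{-I_bY_b}\mid\mathcal S]\le e^{-p/4}$. For other blocks, this expectation is at most one. By (7), the expected number of pure heavy blocks of a given length completed by $\tau$ is $O(G/p)$.

Split a heavy piece in halves recursively until all parts are light. Single rounds are light, so the process ends. The piece's error $h_b$ is then at most $2\beta$ times the number of heavy blocks inside it, and those blocks are all pure. Adding the light pieces gives the second of the bounds
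$$\mathbb E\sum_{\text{heavy pieces}}h_b\lesssim\frac{\Lambda\beta G}p,\qquad \mathbb E\sum_{t\in\mathcal T_j,\,t\le\tau}h_t\lesssim\Lambda\beta\Big(\frac Gp+M\Big). \tag{9}$$

*Step 3: light pieces.* Fix $\ell$. There are at most $T/\ell$ complete blocks of this length. Apply (7) to $-I_bX_b$, using the second inequality of Lemma 5. With sums over the blocks of length $\ell$ completed by $\tau$, this gives
$$\mathbb E\sum_b\min(s_b,\beta)\lesssim\frac{\beta G}p+\mathbb E\sum_b(1+\rho_b)\lesssim\frac{\beta G}p+\frac T\ell+\Lambda M. \tag{10}$$
The last step uses (9) and $\Lambda\le\beta$.

*Step 4: from signal to bad rounds.* Condition on all of $\mathcal S$ except the probe lists of audit rounds. This fixes the blocks and the bad rounds, and leaves those lists independent. Since $\sigma_t/\omega\in[0,1]$, Lemma 3(c) gives $\mathbb Ee^{-\sigma_t/\omega}\le e^{-1/(8d)}$ in every $j$-bad $j$-audit.

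Let $B_b$ count the $j$-bad rounds in $b$, and put
$$\Xi=\max_b\Big(\frac{B_b}{8d}-\frac1\omega\sum_{t\in b}\sigma_t\Big)_+.$$
The maximum is over the at most $2T$ complete blocks of type $j$. So $\mathbb Ee^\Xi\le1+2T$ and $\mathbb E\Xi\lesssim\Lambda$.

Sum the inequality $B_b\le8d(\Xi+\sum_{t\in b}\sigma_t/\omega)$ over the pieces of length $\ell$. For heavy pieces, use Lemma 3(b) and (9). For light pieces, use Lemma 6 and (10). This gives
$$\mathbb EB^{(\ell)}\lesssim\frac d\omega\Big(\frac{\Lambda\beta G}p+\frac T\ell+\Lambda M+M\sqrt{\omega K\beta^3}\Big).$$
Substituting $\omega=\Delta^2/\kappa^2$ and $p=\Delta_0/\Delta$,
$$\Delta\,\mathbb EB^{(\ell)}\le\tilde O\Big(\kappa d\sqrt{GT}+\kappa\sqrt K\,d^{5/2}M+\frac{\kappa^2d}\Delta\Big(\frac T\ell+M\Big)\Big).$$

By (8), the last term may be replaced by its minimum with $\Delta\min(T,2M\ell)$. That minimum is at most the geometric mean
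$$\sqrt{\kappa^2d\,(T/\ell+M)\min(T,2M\ell)}\le\kappa\sqrt{3dMT}.$$
Summing over $\ell$ finishes the proof. ∎

### A.5 Total Regret

Given $\mathcal S$, a $j$-audit plays its probe with probability $O(\Lambda p_j)$. A training round of type $j$ does so with probability at most $p_j$. Hence the terms $2\Delta_j$ in Lemma 2 have expected sum $O(\Lambda\Delta_0T)$.

By Lemma 1 and Cauchy–Schwarz, the square-root terms in Lemma 2 have expected sum $\tilde O(\sqrt{\mathcal CT})$. Lemma 8 bounds the bad rounds. So, conditionally on its past, an epoch with guess $G$ has expected regret
$$\tilde O\Big(\kappa d\sqrt{GT}+\sqrt{\mathcal CT}+\kappa\sqrt{dMT}+\kappa\sqrt K\,d^{5/2}M\Big).$$

By Lemma 7, this epoch is reached with probability at most $\min(1,2G^*/G)$. Summing over powers of two,
$$\sum_G\min(1,2G^*/G)\sqrt G\lesssim\sqrt{G^*},\qquad\sum_G\min(1,2G^*/G)\lesssim\Lambda,$$
where the second bound uses $\mathcal C\le T$. Since $d\sqrt{G^*}=\tilde O\big(\sqrt{d(d+\mathcal C)}\big)$, Theorem 2 follows. ∎

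## B Remaining Proofs

**Proof of Theorem 1.** Consider a sequence in $\Theta^T$ with at most $g$ values and at most $S$ changes. Its probability under the group prior is at least
$$T^{-1}|\Theta|^{-g}g^{-N}(gT)^{-S}(1-1/T)^T.$$
Taking $\vartheta_t=\bar\theta_t$ gives $\mathcal C\lesssim(gd+M)\Lambda$. Apply Theorem 2. ∎

**Proof of Corollary 3.** This link has $\kappa\le e^2$, and $\mu'(z)\le e^2\mu(u)$ for all $z,u\in[-1,1]$. By Taylor's theorem, the Bernoulli divergence satisfies $\mathrm{kl}(\mu(u),\mu(v))\le4\mu(u)(u-v)^2$. The chain rule then gives
$$\mathrm{KL}(P_{\theta,A}\|P_{\theta',A})\le4\|\theta-\theta'\|^2\sum_iO_if_i\le4\|\theta-\theta'\|^2.$$

Fix $r$ and optimal centres, which may be taken in the unit ball. Let $\vartheta_t$ be the centre nearest to $\theta_t$, rounded to $\Theta$, with fixed tie-breaking. This sequence has at most $r$ values and at most $S$ changes. Hence $\mathcal C\lesssim(rd+M)\Lambda+T\varepsilon_r^2$. Apply Theorem 2. ∎

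**Proof of Proposition 4.** For the first term, give each of $g$ cameras $n=\lfloor T/g\rfloor\ge d^2$ rounds with models $\{\pm d^{-1/2}\}^d$. Draw the weights independently and uniformly from $\{\pm\frac14\sqrt{d/n}\}^d$. All success probabilities lie in $[3/8,5/8]$.

Flipping one sign of one weight changes that camera's success probabilities by $1/(4\sqrt n)$. The two laws of the whole interaction have divergence at most $4/15$, so their total variation distance is below $1/2$. Each coordinate of each chosen model therefore has the wrong sign with probability at least $1/4$. A wrong sign costs $1/(4\sqrt n)$, so the regret is at least $gd\sqrt n/16$.

For the second term, let $a=\min(g,d)$ and use $a$ coordinate vectors as models. The proof of Theorem 5.1 in [25] shows the following for $n\ge a$. If one uniformly chosen Bernoulli arm has mean $\frac12+\frac14\sqrt{a/n}$ and the others have mean $\frac12$, then every learner has expected regret $\Omega(\sqrt{an})$ in $n$ rounds. Give each of $N$ cameras an independent copy with $n=\lfloor T/N\rfloor$. At most $a\le g$ weights occur, and the regrets add to $\Omega(\sqrt{aNT})$.

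The larger of the two bounds is at least half their sum. ∎

**Proof of Corollary 5.** Let $t^*$ be the first round at which the routine outputs the true partition. This is a stopping time. On the routine's success event, $t^*\le T_0$ and no later restart occurs.

From $t^*$ onward, play on that event agrees with an uninterrupted fresh run on at most $g$ cameras with $S=0$. The regret of that run is nonnegative, and Theorem 1 with $M\le g$ bounds its conditional expectation. The failure event adds at most one to the expected regret. ∎
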